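# On Multiclass Classification Calibration: A Short Proof of the Tewari–Bartlett Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Whether a multiclass method is Bayes consistent depends on the geometry of its set of loss vectors. Tewari and Bartlett showed that a symmetric convex set is classification calibrated exactly when all its coordinate projections are admissible. We prove this theorem with one paragraph for each direction. The argument does not use convexity, and it shows at the same time that predicting a label of smallest loss suffices. We also give a self-contained proof that calibration is equivalent to consistency, and apply the criterion to two losses.

**Keywords:** multiclass classification, classification calibration, consistency

## 1. Introduction

Many classifiers are trained by minimizing a surrogate loss in place of the number of errors. Such a method is Bayes consistent if driving the surrogate risk to its infimum also drives the probability of error to its infimum. This property was studied for two classes by Bartlett et al. (2006), and for more classes by Zhang (2004) and Tewari and Bartlett (2007). The main result of the last paper, its Theorem 7, characterizes classification calibration through the normals to a convex set and to its projections. Its Theorem 2 identifies calibration with consistency.

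The original proof of the characterization has four parts:

1. A case analysis reduces arbitrary predictors to those that select a smallest coordinate (their Lemma 4).
2. Bounded minimizing sequences are handled by two arguments by contradiction about the distance to the set of minimizers (their Lemma 6).
3. A general minimizing sequence is split into subsequences according to which coordinates exceed a threshold.
4. Necessity is obtained by averaging coordinates, which requires convexity.

We know of no shorter proof in later work. Ramaswamy and Agarwal (2016) give separate necessary conditions and sufficient conditions for general target losses. Wang and Scott (2023, 2024) and Khurana et al. (2025) treat particular families of surrogates.

Our proof needs none of the four steps. For necessity, we fix a sequence on which the prediction is constant and exchange two class probabilities. For sufficiency, we keep only the labels of positive probability and the predicted label, and take one limit. The first step above then comes out as a consequence, and the convexity hypothesis disappears.

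The ingredients have precedents. Tewari and Bartlett exchange two coordinates in their Lemmas 4 and 8, and they observe that coordinates of positive probability stay bounded. Ramaswamy and Agarwal (2016, Section 3.1) use the principle that one label must be optimal for all distributions that share a minimizing sequence. Wang and Scott (2023) extract convergent subvectors in their analysis of Gamma-Phi losses. The savings here come from making the exchange at a limit point, for an arbitrary predictor, and from the choice of projection.

Section 2 fixes the definitions and states the link with consistency. Section 3 proves the characterization, Theorem 5. Section 4 derives two consequences, Section 5 gives examples, and Section 6 concludes. The link with consistency is proved in Appendix A. No proof relies on a cited result.

### 1.1 The Idea for Two Classes

Suppose that a symmetric set of loss vectors in the plane has a corner $u$ on the diagonal, so that $u$ minimizes expected loss for some distribution $(p_1,p_2)$ with $p_1>p_2$. Then $u$ also minimizes expected loss for $(p_2,p_1)$. Along a sequence tending to $u$, the first distribution requires that we eventually predict label 1, and the second requires label 2. No predictor can do both. The necessity proof in Section 3 is this argument, applied inside a projection.

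## 2. Calibration and Consistency

Let $K\ge2$, write $[K]=\{1,\dots,K\}$, and let $\Delta_K$ be the probability simplex. For a vector $v$, the sets of indices of its smallest and largest entries are $\operatorname{argmin}(v)$ and $\operatorname{argmax}(v)$. A *predictor* is a map $\operatorname{pred}:\mathbb R^K\to[K]$.

For a nonempty set $\mathcal S\subseteq\mathbb R_+^K$ and $p\in\Delta_K$, put

$$L(p)=\inf_{z\in\mathcal S}\langle p,z\rangle .$$

A sequence $z^{(n)}$ in $\mathcal S$ is *minimizing for $p$* if $\langle p,z^{(n)}\rangle\to L(p)$. An *argmin predictor* is one with $\operatorname{pred}(z)\in\operatorname{argmin}(z)$ for all $z\in\mathcal S$. The set $\mathcal S$ is *symmetric* if it is invariant under permutations of the coordinates. In that case $L$ is invariant too.

**Definition 1** *A predictor is **calibrated on** $\mathcal S$ if, for every $p\in\Delta_K$,*

$$\inf\{\langle p,z\rangle: z\in\mathcal S,\ \operatorname{pred}(z)\notin\operatorname{argmax}(p)\}>L(p), \tag{1}$$

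*where $\inf\emptyset=\infty$. The set $\mathcal S$ is **classification calibrated** if some predictor is calibrated on it.*

The statistical setting is as follows. Let $\Psi:\mathbb R^K\to\mathbb R_+^K$ be a continuous loss, let $\mathcal C\subseteq\mathbb R^K$ be nonempty, and let $\mathcal F$ be the class of measurable maps from the instance space into $\mathcal C$. Following Tewari and Bartlett, we assume that $\mathcal R=\Psi(\mathcal C)$ is symmetric. The sets $\mathcal R$ and $\operatorname{conv}(\mathcal R)$ have the same function $L$.

Given a distribution of $(X,Y)$ and a Borel predictor, write $p_y(x)=P(Y=y\mid X=x)$ and

$$R_\Psi(f)=\mathbb E\,\Psi_Y(f(X)),\qquad R_\Psi^*=\inf_{f\in\mathcal F}R_\Psi(f),$$

$$R(f)=P\big(\operatorname{pred}(\Psi(f(X)))\ne Y\big),\qquad R^*=\mathbb E\big[1-\max_y p_y(X)\big].$$

The predictor is *consistent* if, for every distribution and every possibly data-dependent sequence $\hat f_n\in\mathcal F$,

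$$R_\Psi(\hat f_n)\xrightarrow{P}R_\Psi^*\quad\text{implies}\quad R(\hat f_n)\xrightarrow{P}R^* .$$

Tewari and Bartlett also quantify over classes $\mathcal F_n\ni\hat f_n$ with union $\mathcal F$. This gives the same condition, since $\mathcal F_n=\mathcal F$ is allowed.

**Theorem 2** (Tewari and Bartlett, 2007, Theorem 2) *The set $\operatorname{conv}(\mathcal R)$ is classification calibrated if and only if a consistent predictor exists. Every Borel predictor calibrated on $\operatorname{conv}(\mathcal R)$ is consistent.*

The proof is in Appendix A. The next section uses only the following rewording of Definition 1.

**Lemma 3** *A predictor is calibrated on $\mathcal S$ if and only if the following holds for all $p\in\Delta_K$ and $a\in[K]$: if the predictor takes the constant value $a$ on a sequence that is minimizing for $p$, then $a\in\operatorname{argmax}(p)$.*

**Proof** The left side of (1) is the least of the finitely many quantities

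$$L_a(p)=\inf\{\langle p,z\rangle:z\in\mathcal S,\ \operatorname{pred}(z)=a\} \tag{2}$$

with $a\notin\operatorname{argmax}(p)$. We have $L_a(p)\ge L(p)$, with equality exactly when such a sequence exists. ∎

## 3. The Characterization

For a boundary point $u$ of a set $\mathcal T\subseteq\mathbb R_+^i$, the set of *positive normals* is

$$\mathcal N(u)=\{p\in\Delta_i:\langle p,v-u\rangle\ge0\text{ for all }v\in\mathcal T\}.$$

A nonzero linear function has no minimum at an interior point. Hence, for $p\in\Delta_i$,

$$u\in\partial\mathcal T\text{ and }p\in\mathcal N(u)\quad\Longleftrightarrow\quad u\in\overline{\mathcal T}\text{ and }\langle p,u\rangle=\inf_{v\in\mathcal T}\langle p,v\rangle . \tag{3}$$

**Definition 4** *The set $\mathcal T$ is **admissible** if $\operatorname{argmin}(u)\subseteq\operatorname{argmax}(p)$ whenever $u\in\partial\mathcal T$ and $p\in\mathcal N(u)$.*

This is the definition of Tewari and Bartlett, except that $\mathcal T$ need not be convex.

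For $I\subseteq[K]$, write $z_I=(z_y)_{y\in I}$ and $\mathcal S_I=\{z_I:z\in\mathcal S\}$, and put $\mathcal S^{(i)}=\mathcal S_{[i]}$. If $\mathcal S$ is symmetric, then $\mathcal S_I$ is $\mathcal S^{(|I|)}$ with its coordinates renamed.

**Theorem 5** *For a nonempty symmetric set $\mathcal S\subseteq\mathbb R_+^K$, the following are equivalent.*

*(a) $\mathcal S$ is classification calibrated.*

*(b) $\mathcal S^{(i)}$ is admissible for each $i\in\{2,\dots,K\}$.*

*(c) Every argmin predictor is calibrated on $\mathcal S$.*

**Proof** (a) ⇒ (b). Let pred be calibrated on $\mathcal S$. Take $u\in\partial\mathcal S^{(i)}$, $p\in\mathcal N(u)$ and $b\in\operatorname{argmin}(u)$, and extend $p$ by zeros to $\Delta_K$. Choose $z^{(n)}\in\mathcal S$ with $z^{(n)}_{[i]}\to u$, and pass to a subsequence on which pred has a constant value $a$. By (3) this sequence is minimizing for $p$, so Lemma 3 gives $a\in\operatorname{argmax}(p)\subseteq[i]$. Let $q$ be $p$ with entries $a$ and $b$ exchanged. Since $q$ also vanishes outside $[i]$,

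$$\lim_n\langle q,z^{(n)}\rangle=L(p)-(p_a-p_b)(u_a-u_b)\le L(p)=L(q).$$

Thus the same sequence is minimizing for $q$. Lemma 3 gives $a\in\operatorname{argmax}(q)$, that is, $b\in\operatorname{argmax}(p)$.

(b) ⇒ (c). Let $z^{(n)}$ be minimizing for $p$, with $a\in\operatorname{argmin}(z^{(n)})$ for all $n$. By Lemma 3 it suffices to show that $a\in\operatorname{argmax}(p)$. Put

$$I=\{y:p_y>0\}\cup\{a\}.$$

If $|I|=1$ then $p_a=1$, so assume $|I|\ge2$. The sequence $z^{(n)}_I$ is bounded, because $0\le z_a^{(n)}\le z_y^{(n)}\le\langle p,z^{(n)}\rangle/p_y$ whenever $p_y>0$. Let $u\in\overline{\mathcal S_I}$ be the limit of a subsequence. Then $a\in\operatorname{argmin}(u)$ and $\langle p_I,u\rangle=L(p)=\inf_{v\in\mathcal S_I}\langle p_I,v\rangle$. By (3) and the admissibility of $\mathcal S_I$, we get $a\in\operatorname{argmax}(p_I)=\operatorname{argmax}(p)$.

(c) ⇒ (a). Argmin predictors exist. ∎

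For convex $\mathcal S$, the equivalence of (a) and (b) is Theorem 7 of Tewari and Bartlett (2007). The implication from (a) to (c) is their Lemma 4.

## 4. Conditions on the Range of the Loss

Theorem 5 applies directly to $\mathcal R$, so there is no need to compute a convex hull. To pass between the two sets we use a fact due to Ramaswamy and Agarwal (2016, Lemma 2), which we prove by a weighted vote.

**Lemma 6** *The set $\mathcal R$ is classification calibrated if and only if $\operatorname{conv}(\mathcal R)$ is.*

**Proof** A predictor calibrated on $\operatorname{conv}(\mathcal R)$ is calibrated on $\mathcal R$, since $L$ is the same for both sets.

Conversely, let pred be calibrated on $\mathcal R$. For each $z\in\operatorname{conv}(\mathcal R)$, fix a convex combination $z=\sum_j\lambda_jr_j$ of points of $\mathcal R$. Let $\operatorname{pred}'(z)$ be a label $a$ for which the points with $\operatorname{pred}(r_j)=a$ have total weight at least $1/K$. Define $\operatorname{pred}'$ arbitrarily elsewhere. Given $p$, choose $\gamma>0$ such that $\langle p,r\rangle\ge L(p)+\gamma$ for all $r\in\mathcal R$ with $\operatorname{pred}(r)\notin\operatorname{argmax}(p)$. If $\operatorname{pred}'(z)\notin\operatorname{argmax}(p)$, then

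$$\langle p,z\rangle-L(p)=\sum_j\lambda_j\big(\langle p,r_j\rangle-L(p)\big)\ge\gamma/K .$$

So $\operatorname{pred}'$ is calibrated on $\operatorname{conv}(\mathcal R)$. ∎

Together with Theorem 5, this gives the following criterion.

**Corollary 7** *The set $\operatorname{conv}(\mathcal R)$ is classification calibrated if and only if $\mathcal R^{(2)},\dots,\mathcal R^{(K)}$ are admissible.*

We also recover the sufficient condition for calibration in Theorem 11 of Tewari and Bartlett. They assume that $\operatorname{conv}(\mathcal R)$ is admissible, which by (3) implies that $\mathcal R$ is.

**Proposition 8** *If $\mathcal R$ is admissible and $\mathcal R^{(i)}$ is closed for $2\le i<K$, then $\operatorname{conv}(\mathcal R)$ is classification calibrated.*

**Proof** Let $2\le i<K$, $u\in\partial\mathcal R^{(i)}$ and $p\in\mathcal N(u)$, and extend $p$ by zeros. By closedness, $u=z_{[i]}$ for some $z\in\mathcal R$. Then $\langle p,z\rangle=L(p)$, so $\operatorname{argmin}(z)\subseteq\operatorname{argmax}(p)\subseteq[i]$. It follows that $\operatorname{argmin}(u)=\operatorname{argmin}(z)\subseteq\operatorname{argmax}(p)$. Now apply Corollary 7. ∎

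## 5. Examples

Both conclusions below are known. They show how Corollary 7 is used.

### 5.1 Example 1

Take $\mathcal C=\mathbb R^K$ and $\Psi_y(f)=\sum_{y'\ne y}e^{f_{y'}-f_y}$. Tewari and Bartlett (2007, Table 1) list this loss as consistent without deriving the fact from their results. It is treated by Zhang (2004) and Wang and Scott (2023).

We have $\Psi_y(f)=1/s_y-1$, where $s_y=e^{f_y}/\sum_{y'}e^{f_{y'}}$. Hence every $u$ in the closure of $\mathcal R^{(i)}$ has the form $u_y=1/s_y-1$, with $s_y>0$ and $\sum_{y\le i}s_y\le1$. For $p\in\Delta_i$, the Cauchy–Schwarz inequality gives

$$1+\langle p,u\rangle\ \ge\ \Big(\sum_{y\le i}\frac{p_y}{s_y}\Big)\Big(\sum_{y\le i}s_y\Big)\ \ge\ \Big(\sum_{y\le i}\sqrt{p_y}\Big)^2 .$$

The bound is approached within $\mathcal R^{(i)}$ as $s_y\to\sqrt{p_y}/\sum_{y'}\sqrt{p_{y'}}$. So $p\in\mathcal N(u)$ forces equality, which makes $p_y$ proportional to $s_y^2$. Therefore $\operatorname{argmin}(u)=\operatorname{argmax}(p)$, and the method is consistent.

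### 5.2 Example 2

The projections cannot be omitted. As in Tewari and Bartlett (2007, Section 5.4), take $K=3$ and $\Psi_y(f)=e^{-f_y}$, subject to $\sum_yf_y=0$. Then $\mathcal R$ is the closed set $\{z\in\mathbb R_+^3:z_1z_2z_3=1\}$.

By the inequality of arithmetic and geometric means, $L(p)=3(p_1p_2p_3)^{1/3}$, and this value is attained only when the three products $p_yz_y$ are equal. So $\mathcal R$ is admissible. However, $\mathcal R^{(2)}$ is the open quadrant, and Definition 4 fails at $u=(0,0)$ with $p=(1,0)$. Hence no predictor is consistent.

## 6. Conclusion

The Tewari–Bartlett characterization follows from two observations. Moving the largest probability onto a label of smallest limiting loss preserves a minimizing sequence. A label of smallest loss has bounded loss along a minimizing sequence, even when its probability is zero. Neither observation involves convexity, so the criterion can be checked on the range of the loss itself.

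## Appendix A. Proof of Theorem 2

The outline is standard: make calibration uniform by compactness, then integrate (Zhang, 2004; Tewari and Bartlett, 2007). Semicontinuity is enough for the first step, and we obtain it by a variant of the usual argument for concave functions on a simplex (compare Rockafellar, 1970, Section 10). The converse uses constant functions, as in Bartlett et al. (2006) and Wang and Scott (2023). Tewari and Bartlett also arrange for their counterexample to be an empirical risk minimizer. The statement does not require this, and we do not do so.

**The optimal surrogate risk.** The function $L$ is bounded, and it is upper semicontinuous because it is an infimum of linear functions. We claim that

$$R_\Psi^*=\mathbb E\,L(p(X)). \tag{4}$$

The inequality $\ge$ follows by conditioning on $X$. For the reverse, choose $c_1,c_2,\ldots\in\mathcal C$ whose images are dense in $\mathcal R$. Given $\eta>0$, let $f(x)$ be the first $c_j$ with $\langle p(x),\Psi(c_j)\rangle<L(p(x))+\eta$. Then $f$ is measurable and $R_\Psi(f)\le\mathbb E\,L(p(X))+\eta$.

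**Calibration implies consistency.** Let $\mathcal S=\operatorname{conv}(\mathcal R)$ be classification calibrated. By Theorem 5, the Borel predictor $z\mapsto\min\operatorname{argmin}(z)$ is calibrated on $\mathcal S$. Let pred be any Borel predictor calibrated on $\mathcal S$, and define $L_a$ for all $a\in[K]$ by (2).

Fix $q\in\Delta_K$ and $\theta\in(0,1)$. Every $p\in\Delta_K$ close enough to $q$ satisfies $p\ge\theta q$ coordinatewise. Since losses are nonnegative, this gives $L_a(p)\ge\theta L_a(q)$. Thus $L_a$ is lower semicontinuous, and so is $L_a-L$.

Fix $\varepsilon>0$. By calibration, $L_a-L$ is positive on the compact set $\{p\in\Delta_K:\max_yp_y-p_a\ge\varepsilon\}$. It is therefore at least some $\delta\in(0,\infty)$ there, and we can use one $\delta$ for all $a$. Consequently, for all $p\in\Delta_K$ and $z\in\mathcal S$,

$$\max_yp_y-p_{\operatorname{pred}(z)}\le\varepsilon+\frac{\langle p,z\rangle-L(p)}{\delta}.$$

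Indeed, the left side is at most 1, and whenever it is at least $\varepsilon$ the fraction is at least 1. Substituting $p=p(X)$ and $z=\Psi(f(X))$, taking expectations and using (4), we obtain

$$R(f)-R^*\le\varepsilon+\frac{R_\Psi(f)-R_\Psi^*}{\delta}\qquad\text{for all }f\in\mathcal F .$$

So $R(\hat f_n)-R^*>2\varepsilon$ implies $R_\Psi(\hat f_n)-R_\Psi^*>\varepsilon\delta$. Since $\varepsilon$ was arbitrary, pred is consistent.

**Consistency implies calibration.** Let pred be consistent. Suppose that it takes the constant value $a$ on a sequence $\Psi(c_n)$, with $c_n\in\mathcal C$, that is minimizing for $p$. Let $Y$ have law $p$ independently of $X$, and put $\hat f_n\equiv c_n$. Then $R_\Psi(\hat f_n)\to L(p)=R_\Psi^*$, while $R(\hat f_n)-R^*=\max_yp_y-p_a$ for all $n$. Consistency forces $a\in\operatorname{argmax}(p)$. By Lemma 3, pred is calibrated on $\mathcal R$. By Lemma 6, $\operatorname{conv}(\mathcal R)$ is classification calibrated. ∎
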